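\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf On the Growth of Observability Constants for Constant-Coefficient BSDEs on Finite Wiener Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider the observed backward stochastic differential equation (BSDE) dual to a finite-dimensional linear stochastic control system with constant coefficients. Let $\cO_N$ be the best constant in its weak observability inequality on $[0,T]$ for terminal data of Wiener chaos order at most $N$. If the observation error is below the infimum of the admissible errors, we prove that $\cO_N\geq c^NN!$ for some $c>0$ and all large $N$. Hence, in the characterization of stabilizability due to Guo, Yu and Zhang, boundedness of $\cO_N$ can be weakened to $\liminf_N(\cO_N/N!)^{1/N}=0$. Scalar examples show that no positive number can replace $0$. When the drift pair satisfies the Kalman condition, the system is not approximately controllable, and the observation error is zero or small, we obtain the law
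$$\cO_N=(\theta N)!\,(\kappa T)^{-\theta N}e^{o(N)}.$$
The rational number $\theta\geq1$ and the number $\kappa>0$ are read from the best stabilization rate under small noise, and every rational $\theta\geq1$ occurs. For these systems, $\theta$ and $\kappa$ also give the sharp threshold of chaos decay for unique continuation.
\vskip 5pt
\noindent{\bf Keywords.} Backward stochastic differential equation, observability constant, Wiener chaos, stabilizability, unique continuation
\vskip 5pt
\noindent{\bf AMS subject classifications.} 93B07, 93B05, 93E15, 60H07
\end{abstract}

\section{Introduction}

In this paper, we study how the observability constant of a linear BSDE with constant coefficients grows when the terminal data run through Wiener chaoses of increasing order. Apart from one critical value of the observation error, there is a gap: the constants are either bounded, or at least factorial up to an exponential factor.

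Our starting point is the work of Guo, Yu and Zhang \cite{GYZ}. Extending a deterministic theorem of Tr\'elat, Wang and Xu \cite{TWX}, they proved that a stochastic control system with constant coefficients is mean-square stabilizable if and only if its dual BSDE satisfies
\begin{equation}\label{eq-wo}
|y(0)|^2\leq c\,E\int_0^T|z(t)|^2dt+\delta E|y_1|^2
\end{equation}
for some $T>0$, $\delta<1$ and $c\geq0$, and for all terminal data $y_1$. Here $z$ is the observation. They also proved that the best $c$ does not depend on the filtered probability space (see \cite{GY} for a continuation in Hilbert spaces). Their proof of this invariance treats finite sums of exponential martingales first and then uses density, which requires one constant for all the test data. It is natural to ask how much of this uniformity is needed. The Taylor coefficients of the exponential martingales generate the Wiener chaoses, and the BSDE preserves the space of chaos order at most $N$. We therefore study the best constant $\cO_N(\delta,T)$ in \eqref{eq-wo} on that space.

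For $\delta=0$, the qualitative picture is known. After the rank condition of Peng \cite{Peng} for exact controllability (see also \cite[Chapter 6]{LZ}), approximate controllability was characterized through invariant subspaces by Buckdahn, Quincampoix and Tessitore \cite{BQT} and by Goreac \cite{Goreac}. Recently, L\"u and Wang \cite{LW} showed that it is equivalent to null controllability and gave a rank test for both. This decides whether $\cO_N(0,T)$ is bounded in $N$. At the other end, Dou and L\"u \cite{DL} studied the control of finitely many chaos components of the terminal state, and we claim no novelty for the fact that the Kalman condition on the drift makes each $\cO_N(0,T)$ finite. Between these two conditions, the constants are finite and unbounded. We know of no earlier estimate of their growth. The closest quantitative results concern the limit $T\to0$: Seidman's exponent for deterministic systems \cite{Seidman}, and the polynomial bound of \cite{LW} for null controllable stochastic systems.

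Our contributions are as follows. a) For arbitrary constant coefficients, we prove that $\cO_N(\delta,T)\geq c^NN!$ for large $N$ whenever $\delta$ is below the infimum of the errors for which \eqref{eq-wo} holds. This weakens the hypothesis of the stabilizability criterion of \cite{GYZ}, and we show that the factorial scale is the limit of such a weakening. b) Suppose that the drift satisfies the Kalman condition and that the system is not approximately controllable. For $\delta$ zero or small, we determine $\log\cO_N(\delta,T)$ up to $o(N)$, in terms of a rational exponent $\theta$ and a constant $\kappa$. c) For the same systems, we prove a unique continuation theorem of Paley--Wiener type, with sharp order and sharp type. It exhibits a minimal observation time, although approximate controllability itself does not depend on $T$.

Several tools are borrowed. Stabilizability as a function of the noise intensity goes back to Willems and Willems \cite{WW}, and its treatment by matrix inequalities is classical (see, for instance, \cite{RZ}). The combination of a separation argument, semialgebraic bounds on feedbacks and a time iteration in the manner of Lebeau and Robbiano \cite{LR} is used in \cite{LW}. Our Lemmas \ref{lem-dual}, \ref{lem-modes}$(i)$ and \ref{lem-crude} adapt it, with the noise intensity as the parameter. The main new step is to regard each chaos level as a system with small noise, and to let the intensity depend on both the level and the time (Lemma \ref{lem-switch}). This one construction gives both the upper and the lower bound in b).

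Section \ref{sec-2} collects the preliminaries, and Section \ref{sec-3} states the main results. They are proved in Sections \ref{sec-4}--\ref{sec-6}. The Appendix (Section \ref{sec-7}) contains the proof of Lemma \ref{lem-switch}.

\vskip 5pt
{\bf Notations.} Let $w=(w^1,\dots,w^d)$ be the Brownian motion on the canonical Wiener space, with its augmented natural filtration $\{\mathcal F_t\}$. Processes are progressively measurable and square integrable, and $\|f\|^2:=E\int_0^T|f(t)|^2dt$. For matrices, $|\cdot|$ is the operator norm, and inequalities are in the sense of quadratic forms. Sums over $i$ run from $1$ to $d$. For real $a\geq0$, $a!$ is defined by Euler's Gamma function. The letter $c$ denotes positive constants that may change from line to line and never depend on the chaos orders $k$, $M$, $N$, unless $M$ has been fixed.

Given $A,C_i\in\R^{n\times n}$ and $B,D_i\in\R^{n\times m}$, we consider the control system
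\begin{equation}\label{eq-sde}
dx=(Ax+Bu)dt+\sum_i(C_ix+D_iu)dw^i
\end{equation}
and the observed BSDE
\begin{equation}\label{eq-bsde}
dy=-\Big(A^\top y+\sum_iC_i^\top Y_i\Big)dt+\sum_iY_idw^i,\qquad y(T)=y_1,\qquad z=B^\top y+\sum_iD_i^\top Y_i.
\end{equation}
For each $y_1\in L^2_{\mathcal F_T}(\Omega;\R^n)$, \eqref{eq-bsde} has a unique solution, which depends linearly and continuously on $y_1$ (see \cite[Chapter 4]{LZ}). Conversely, every choice of $y(0)\in\R^n$ and $Y=(Y_i)$ gives a solution by forward integration. It\^o's formula yields
\begin{equation}\label{eq-duality}
E\langle x(T),y_1\rangle-E\langle x(s),y(s)\rangle=E\int_s^T\langle u,z\rangle dt,\qquad 0\leq s\leq T.
\end{equation}

\section{Preliminaries}\label{sec-2}

\subsection{Chaos components and unobservable data}

Let $J_k$ be the orthogonal projection onto the $k$-th Wiener chaos, with $J_{-1}=0$, and write $f^k:=J_kf$. We recall that $J_k$ preserves adaptedness, commutes with time integrals, and satisfies $J_k\int f\,dw^i=\int f^{k-1}dw^i$ (see \cite[Chapter 1]{Nualart}). Hence \eqref{eq-sde} and \eqref{eq-bsde} split into
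\begin{align}
dx^k&=(Ax^k+Bu^k)dt+\sum_i(C_ix^{k-1}+D_iu^{k-1})dw^i,\label{eq-xk}\\
dy^k&=-\Big(A^\top y^k+\sum_iC_i^\top Y_i^k\Big)dt+\sum_iY_i^{k-1}dw^i,\qquad z^k=B^\top y^k+\sum_iD_i^\top Y_i^k.\label{eq-yk}
\end{align}

We call $y_1$, or the corresponding solution, \emph{unobservable} if $z=0$. By \eqref{eq-duality}, the system \eqref{eq-sde} is approximately controllable at time $T$ (its reachable set is dense in $L^2_{\mathcal F_T}(\Omega;\R^n)$) exactly when $0$ is the only unobservable datum.

For $\Gamma=(\Gamma_i)\in(\R^{n\times n})^d$, put $F_\Gamma:=-A^\top-\sum_iC_i^\top\Gamma_i$. We say that $\Gamma$ is a \emph{friend} of a subspace $V\subset\R^n$ if
$$\Gamma_iV\subset V\ \ (1\leq i\leq d),\qquad F_\Gamma V\subset V,\qquad \Big(B^\top+\sum_iD_i^\top\Gamma_i\Big)V=\{0\}.$$
In this case, the solution of
\begin{equation}\label{eq-mode}
dy=F_\Gamma y\,dt+\sum_i\Gamma_iy\,dw^i,\qquad y(0)\in V,
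\end{equation}
stays in $V$ and is unobservable on every interval $[0,T]$, with $Y_i=\Gamma_iy$. For $k\geq1$ we have $y^k(t)=\sum_i\int_0^te^{(t-s)F_\Gamma}\Gamma_iy^{k-1}(s)dw^i(s)$. By It\^o's isometry and induction,
\begin{equation}\label{eq-fact}
\sup_{t\leq T}E|y^k(t)|^2\leq \frac{c^{k+1}}{k!}|y(0)|^2.
\end{equation}
The following converse is known (see \cite{Goreac,LW}). We include its short proof.

\begin{lemma}\label{lem-friend}
If $y_1\neq0$ is unobservable, then $y$ and the $Y_i$ take their values in a subspace $V\neq\{0\}$ that has a friend.
\end{lemma}
\begin{proof}
Let $V$ be the smallest subspace such that $y(t)\in V$ a.s.\ for all $t$. The projection of $y$ onto $V^\perp$ vanishes, and so do its drift and diffusion coefficients. Thus $(y,Y)$ lies almost everywhere in the subspace
$$\Big\{(\eta,\eta_1,\dots,\eta_d)\in V^{1+d}:\ B^\top\eta+\sum_iD_i^\top\eta_i=0,\ \ A^\top\eta+\sum_iC_i^\top\eta_i\in V\Big\}.$$
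By the continuity of $y$ and the minimality of $V$, the projection of this subspace to the first factor is onto $V$. Any linear right inverse, extended to $\R^n$, gives a friend.
\end{proof}

In particular, the following hypothesis does not depend on $T$.

\vskip 5pt
\noindent{\bf (H)} \emph{The matrix $(B,AB,\dots,A^{n-1}B)$ has rank $n$, and there is a nonzero unobservable datum.}
\vskip 5pt

Under (H), we denote by $\nu\leq n$ the least integer such that $(B,AB,\dots,A^{\nu-1}B)$ has rank $n$.

\subsection{The best decay rate under small noise}

For $\lambda>0$, the \emph{$\lambda$-system} is \eqref{eq-sde}--\eqref{eq-bsde} with $(C_i,D_i)$ replaced by $\lambda^{-1/2}(C_i,D_i)$. Let $\omega(\lambda)\in(-\infty,+\infty]$ be the supremum of the $\rho\in\R$ for which there are $K\in\R^{m\times n}$ and $P>0$ with
\begin{equation}\label{eq-primal}
(A+BK)^\top P+P(A+BK)+\lambda^{-1}\sum_i(C_i+D_iK)^\top P(C_i+D_iK)\leq-\rho P.
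\end{equation}
Thus $\omega(\lambda)$ is the best mean-square decay rate of the $\lambda$-system under constant feedback.

To describe the dual problem, put $\cB:=(B^\top,D_1^\top,\dots,D_d^\top)$. For a symmetric matrix $Z=(Z_{ij})_{0\leq i,j\leq d}$ with $n\times n$ blocks, let
$$\cL_\lambda Z:=-A^\top Z_{00}-Z_{00}A-\sum_i(C_i^\top Z_{i0}+Z_{0i}C_i)+\lambda\sum_iZ_{ii}.$$
The sets $\cZ(\lambda,\rho):=\{Z\geq0:\ \cB Z=0,\ \cL_\lambda Z\leq\rho Z_{00}\}$ are convex cones, and they increase with $\rho$.

\begin{lemma}\label{lem-dual}
\begin{enumerate}
\item[$(i)$] Let $0\neq Z\in\cZ(\lambda,\rho)$ and $X:=Z_{00}$. Then $X\neq0$, $\sum_iZ_{ii}\leq c_ZX$ for some $c_Z>0$, and the range of $X$ has a friend $\Gamma$ such that
\begin{equation}\label{eq-dualmode}
F_\Gamma X+XF_\Gamma^\top+\lambda\sum_i\Gamma_iX\Gamma_i^\top\leq\rho X.
\end{equation}
\item[$(ii)$] We have $\cZ(\lambda,\rho)=\{0\}$ if $\rho<\omega(\lambda)$, and $\cZ(\lambda,\rho)\neq\{0\}$ if $\rho>\omega(\lambda)$.
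\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Let $X\xi=0$. Since $Z\geq0$, we have $Z_{i0}\xi=0$, and so $\lambda\sum_i\xi^\top Z_{ii}\xi=\xi^\top(\cL_\lambda Z)\xi\leq0$. Thus $\ker X\subset\ker Z_{ii}$ for every $i$, which gives the first two claims.

Put $\Gamma_i:=Z_{i0}X^\dagger$, where $X^\dagger$ is the pseudoinverse. Then $Z_{i0}=\Gamma_iX$ and $Z_{ii}\geq\Gamma_iX\Gamma_i^\top$. This gives \eqref{eq-dualmode}, while $\cB Z=0$ gives $(B^\top+\sum_iD_i^\top\Gamma_i)X=0$. Let $R\geq0$ be the difference of the two sides of \eqref{eq-dualmode}. If $X\xi=0$, then $\xi^\top R\xi=-\lambda\sum_i|X^{1/2}\Gamma_i^\top\xi|^2$. Hence $X\Gamma_i^\top\xi=0$ and $R\xi=0$, and therefore $XF_\Gamma^\top\xi=0$. So the range of $X$ is invariant under the $\Gamma_i$ and $F_\Gamma$.

$(ii)$ For $Q>0$ and $\zeta=(\eta,\eta_1,\dots,\eta_d)\in\R^{n(1+d)}$, put
$$\Psi_\rho(\zeta):=\tr\big[Q\big(\cL_\lambda(\zeta\zeta^\top)-\rho\eta\eta^\top\big)\big]
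=-2\Big\langle Q\eta,A^\top\eta+\sum_iC_i^\top\eta_i\Big\rangle+\lambda\sum_i\langle Q\eta_i,\eta_i\rangle-\rho\langle Q\eta,\eta\rangle.$$
Minimizing over $\eta_1,\dots,\eta_d$ shows that \eqref{eq-primal} holds with $P=Q^{-1}$ if and only if
\begin{equation}\label{eq-psi}
\Psi_\rho(\zeta)-2\langle KQ\eta,\cB\zeta\rangle\geq0\quad\mbox{for all }\zeta.
\end{equation}

Let $\rho<\omega(\lambda)$. Then, for some $\rho'>\rho$ and $Q>0$, the form $\Psi_{\rho'}$ is nonnegative on $\ker\cB$. Each $Z\in\cZ(\lambda,\rho)$ is a sum of matrices $\zeta\zeta^\top$ with $\zeta\in\ker\cB$. Hence $\rho'\tr(QZ_{00})\leq\tr(Q\cL_\lambda Z)\leq\rho\tr(QZ_{00})$. Thus $Z_{00}=0$, and $Z=0$ by $(i)$.

Conversely, let $\cZ(\lambda,\rho)=\{0\}$. The compact convex set $\{\cL_\lambda Z-\rho Z_{00}:Z\geq0,\ \cB Z=0,\ \tr Z=1\}$, which may be empty, contains no negative semidefinite matrix. By separation, some $Q\geq0$ has a positive trace pairing with all its elements. By compactness, we may take $Q>0$. Then $\Psi_\rho$ is positive definite on $\ker\cB$, so that $\Psi_\rho(\zeta)+a|\cB\zeta|^2\geq0$ for all $\zeta$ if $a>0$ is large.

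For fixed $\eta$, let $\zeta_*(\eta)$ minimize this last form over $\eta_1,\dots,\eta_d$. The minimizer is unique and linear in $\eta$. Define $K$ by $KQ\eta:=-a\cB\zeta_*(\eta)$. The left side of \eqref{eq-psi} is convex in $(\eta_1,\dots,\eta_d)$ and has a critical point at $\zeta_*(\eta)$. Its value there is $\Psi_\rho(\zeta_*)+2a|\cB\zeta_*|^2\geq0$. So \eqref{eq-psi} holds, and $\omega(\lambda)\geq\rho$.
\end{proof}

We shall use two facts from real algebraic geometry (see \cite[Chapter 2]{BCR}). Sets defined by polynomial inequalities and quantifiers are semialgebraic. A real semialgebraic function on a half-line is continuous for large $\lambda$, and it is either eventually zero or asymptotic to $a\lambda^r$ with $a\neq0$ and $r\in\mathbb Q$.

\begin{lemma}\label{lem-theta}
Under {\rm(H)}, $\omega$ is finite, and there are $\kappa>0$ and a rational $\theta\in[1,2\nu-1]$ such that
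\begin{equation}\label{eq-theta}
\omega(\lambda)\sim\kappa\lambda^{1/\theta}\quad\mbox{as }\lambda\to+\infty.
\end{equation}
\end{lemma}
\begin{proof}
Take $V$ and $\Gamma$ from Lemma \ref{lem-friend}, and let $\Pi_V$ be the orthogonal projection onto $V$. With $\Gamma_0:=I$, the matrix $Z:=(\Gamma_i\Pi_V\Gamma_j^\top)_{0\leq i,j\leq d}$ belongs to $\cZ(\lambda,c(1+\lambda))$, because $\cL_\lambda Z$ is symmetric with range in $V$. Hence $\omega(\lambda)\leq c(1+\lambda)$.

The function $\omega$ is unchanged by a preliminary feedback and by changes of coordinates in the state and the input. So we may take $(A,B)$ in Brunovsk\'y form \cite{Brunovsky}. It consists of chains $\dot x_1=x_2,\dots,\dot x_p=u_j$ of lengths $p\leq\nu$, and possibly of inputs absent from the drift. For $s\geq1$, let $\Delta$ act on each such chain as $\operatorname{diag}(s^{p-1},\dots,s,1)$. Then $\Delta A=sA\Delta$, $\Delta B=B$ and $I\leq\Delta\leq s^{\nu-1}I$.

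Choose $K_0$ and $P_0>0$ with $(A+BK_0)^\top P_0+P_0(A+BK_0)\leq-2P_0$, and put $K:=sK_0\Delta$ and $P:=\Delta P_0\Delta$. We have $\Delta(A+BK)=s(A+BK_0)\Delta$ and $|\Delta(C_i+D_iK)x|\leq cs^\nu|\Delta x|$. Hence $\omega(\lambda)\geq2s-cs^{2\nu}/\lambda$. Taking $s^{2\nu-1}=\lambda/c$, we get $\omega(\lambda)\geq(\lambda/c)^{1/(2\nu-1)}$ for large $\lambda$. Since $\omega$ is semialgebraic, the lemma follows.
\end{proof}

In the next lemma, it is essential that the subspace $V$ does not depend on $\lambda$.

\begin{lemma}\label{lem-modes}
Under {\rm(H)}, there are $\lambda_*\geq2$, $q\geq1$ and a subspace $V\neq\{0\}$ such that the following statements hold for every $\lambda\geq\lambda_*$.
\begin{enumerate}
\item[$(i)$] Some pair $(K_\lambda,P_\lambda)$ satisfies \eqref{eq-primal} with $\rho=\omega(\lambda)-1$, and
$$I\leq P_\lambda\leq\lambda^qI,\qquad |K_\lambda|^2+\sum_i|C_i+D_iK_\lambda|^2\leq\lambda^q.$$
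\item[$(ii)$] Some friend $\Gamma_\lambda$ of $V$ and some $X_\lambda$ satisfy \eqref{eq-dualmode} with $\rho=\omega(\lambda)+1$, and
$$\Pi_V\leq X_\lambda\leq\lambda^q\Pi_V,\qquad \sum_i|\Gamma_{\lambda,i}|^2\leq\lambda^q.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V(\lambda)$ be the sum of the ranges of $Z_{00}$ over all $Z\in\cZ(\lambda,\rho)$ and all $\rho<\omega(\lambda)+1$. It is nonzero by Lemma \ref{lem-dual}. Since the cones are convex and nested, $V(\lambda)$ is the range of $Z_{00}$ for a single such pair $(Z,\rho)$. The functions $\omega$ and $\dim V(\cdot)$ are semialgebraic. Hence, on some half-line, the first is continuous and the second is constant.

Fix $\lambda$ in this half-line, with its pair $(Z,\rho)$. By Lemma \ref{lem-dual}$(i)$, $Z\in\cZ(\mu,\rho+c_Z|\mu-\lambda|)$ for all $\mu>0$. For $\mu$ close to $\lambda$, we have $\rho+c_Z|\mu-\lambda|<\omega(\mu)+1$. Thus $V(\mu)\supset V(\lambda)$, and the two spaces are equal because their dimensions agree. So $V(\lambda)$ is locally constant, and it equals a fixed $V$ on the half-line.

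By Lemma \ref{lem-dual}$(i)$ and the definition of $\omega$, and after scaling $P$ and $X$, both statements hold with $\lambda^q$ replaced by some finite number depending on $\lambda$. The infimum of these numbers is a semialgebraic function of $\lambda$. It is therefore less than $\lambda^q$ for some $q$ and all large $\lambda$.
\end{proof}

\subsection{A switching lemma}

Assume (H). The two parts of Lemma \ref{lem-modes} have a common form. For a sign $\varsigma=\pm1$, define operators on a Euclidean space $W$ by
$$\begin{array}{lllll}
\varsigma=+1:& W=V,& F_\lambda=F_{\Gamma_\lambda}|_V,& G_{\lambda,i}=\Gamma_{\lambda,i}|_V,& H_\lambda=X_\lambda|_V;\\[2pt]
\varsigma=-1:& W=\R^n,& F_\lambda=(A+BK_\lambda)^\top,& G_{\lambda,i}=(C_i+D_iK_\lambda)^\top,& H_\lambda=P_\lambda.
\end{array}$$
In both cases $I\leq H_\lambda\leq\lambda^qI$, $\sum_i|G_{\lambda,i}|^2\leq\lambda^q$, and
\begin{equation}\label{eq-common}
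F_\lambda H_\lambda+H_\lambda F_\lambda^\top+\lambda^\varsigma\sum_iG_{\lambda,i}H_\lambda G_{\lambda,i}^\top\leq(\varsigma\omega(\lambda)+1)H_\lambda.
\end{equation}

\begin{lemma}\label{lem-switch}
Let $\varsigma=\pm1$, and let $T,\tau,\kappa'>0$ with $\varsigma(\kappa'-\kappa)>0$. Put
\begin{equation}\label{eq-S}
S(k,t):=\theta k\log\frac{\theta k}{e\kappa'(t+\tau)},\qquad \Phi(k,t):=e^{\varsigma S(k,t)}.
\end{equation}
There are $M_0\geq3$ and $c>0$ such that, for each integer $M\geq M_0$, there are step functions $\lambda(k,\cdot):[0,T]\to[\lambda_*,+\infty)$, $k\geq0$, with the following properties.
\begin{enumerate}
\item[$(i)$] We have $\lambda(k,t)=\lambda_*$ for $k<M$, and $\lambda(k,t)\leq k^c$ for $k\geq M-1$.
\item[$(ii)$] Let $\Sigma_k(t)\geq0$, $k\geq M-1$, be operators on $W$ that are absolutely continuous in $t$. Suppose that, for $k\geq M$,
\begin{equation}\label{eq-cascade}
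\dot\Sigma_k=F_{\lambda(k,t)}\Sigma_k+\Sigma_kF_{\lambda(k,t)}^\top+\sum_iG_{\lambda(k',t),i}\Sigma_{k-1}G_{\lambda(k',t),i}^\top+R_k,
\end{equation}
where $k'\in\{k-1,k\}$ and $R_k(t)\geq0$ is bounded. Then
$$\Phi(N,t)|\Sigma_N(t)|\leq e^{c\log^2N}m_N\quad\mbox{for all }N\geq M\mbox{ and }t\in[0,T].$$
Here $m_N$ is the supremum, over $M\leq k\leq N$ and $s\in[0,T]$, of the numbers
$$\Phi(M-1,s)|\Sigma_{M-1}(s)|,\qquad\Phi(k,0)|\Sigma_k(0)|,\qquad\Phi(k,s)|R_k(s)|.$$
\end{enumerate}
\end{lemma}

The proof is deferred to Section \ref{sec-7}.

\section{Control problem and main results}\label{sec-3}

\subsection{Weak observability on finite chaos}

\begin{definition}
Let $T>0$ and $\delta\geq0$. We use the convention $\inf\emptyset=+\infty$.
\begin{enumerate}
\item[$(i)$] $\cO(\delta,T)$ is the infimum of the $c\geq0$ for which \eqref{eq-wo} holds for all $y_1\in L^2_{\mathcal F_T}(\Omega;\R^n)$.
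\item[$(ii)$] $\cO_N(\delta,T)$ is the same infimum when $y_1$ is restricted by $J_ky_1=0$ for all $k>N$.
\item[$(iii)$] The critical observation error is $\delta_*(T):=\inf\{\delta\geq0:\cO(\delta,T)<+\infty\}$.
\end{enumerate}
\end{definition}

For $\delta<1$, $\cO(\delta,T)$ is the optimal $\delta$-observability constant of \cite{GYZ}. By density, $\cO_N(\delta,T)$ increases to $\cO(\delta,T)$. In particular, it is bounded in $N$ if $\delta>\delta_*(T)$. Our first main result treats the other side, and it does not assume (H).

\begin{theorem}\label{thm-gap}
Let $T>0$ and $0\leq\delta<\delta_*(T)$. There is $c>0$ such that
$$\cO_N(\delta,T)\geq c^NN!\quad\mbox{for all large }N.$$
\end{theorem}

The system \eqref{eq-sde} is called \emph{stabilizable} if some constant feedback makes $E|x(t)|^2$ decay exponentially from every initial state. By \cite[Theorem 3.9]{GYZ}, this holds if and only if $\delta_*(T)<1$ for some $T>0$. Theorem \ref{thm-gap} improves this criterion as follows.

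\begin{corollary}\label{cor-stab}
The following statements are equivalent:
\begin{enumerate}
\item[$(i)$] The system \eqref{eq-sde} is stabilizable.
\item[$(ii)$] There are $T>0$ and $\delta\in[0,1)$ such that $\liminf_{N\to\infty}\big(\cO_N(\delta,T)/N!\big)^{1/N}=0$.
\end{enumerate}
\end{corollary}

\subsection{The exact growth and unique continuation}

From now on, $\theta$ and $\kappa$ are the numbers in \eqref{eq-theta}.

\begin{theorem}\label{thm-law}
Assume {\rm(H)}. For every $T>0$ there is $\delta_0(T)>0$ such that, for each $\delta\in[0,\delta_0(T))$,
\begin{equation}\label{eq-law}
\lim_{N\to\infty}\frac{\cO_N(\delta,T)^{1/(\theta N)}}{N}=\frac{\theta}{e\kappa T}.
\end{equation}
Equivalently, $\cO_N(\delta,T)=(\theta N)!\,(\kappa T)^{-\theta N}e^{o(N)}$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[$(i)$] For $\delta=0$, {\rm(H)} covers all systems whose constants are finite and unbounded. If the Kalman condition fails, deterministic data already give $\cO_0(0,T)=+\infty$. If the system is approximately controllable, then it is null controllable by \cite[Theorem 3]{LW}, and so $\cO(0,T)<+\infty$.
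\item[$(ii)$] The proof shows that \eqref{eq-law} also holds for the least energy $\|u\|^2$ that achieves $J_0x(T)=\dots=J_Nx(T)=0$ from the worst initial state of norm one.
\end{enumerate}
\end{remark}

Under (H), we define the \emph{type} of a terminal datum by
$$\sigma(y_1):=\frac\theta e\limsup_{k\to\infty}k\big(E|J_ky_1|^2\big)^{1/(\theta k)}\in[0,+\infty].$$
This is the type, at order $1/\theta$, of the power series $\sum_kE|J_ky_1|^2\lambda^k$.

\begin{theorem}\label{thm-pw}
Assume {\rm(H)}, and let $T>0$.
\begin{enumerate}
\item[$(i)$] If $y_1$ is unobservable, then $y(t)=0$ for $0\leq t<T-\sigma(y_1)/\kappa$. In particular, an unobservable datum of type zero vanishes.
\item[$(ii)$] For every $\sigma>\kappa T$, there is an unobservable datum $y_1$ with $\sigma(y_1)\leq\sigma$ and $y(0)\neq0$.
\end{enumerate}
\end{theorem}

Thus, among data of type at most $\sigma$, the observation determines $y(0)$ if $T>\sigma/\kappa$, and it does not if $T<\sigma/\kappa$. We make no claim when $T=\sigma/\kappa$, nor in Theorem \ref{thm-gap} when $\delta=\delta_*(T)$.

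The last result shows the limits of the statements above.

\begin{proposition}\label{prop-ex}
\begin{enumerate}
\item[$(i)$] For all $T,\varepsilon>0$, there is a system with $n=m=d=1$ that is not stabilizable and satisfies $\cO_N(0,T)\leq\varepsilon^NN!$ for all large $N$. Hence no positive upper bound on the lower limit can replace the condition in Corollary \ref{cor-stab}$(ii)$.
\item[$(ii)$] For all integers $1\leq r\leq n$, there is a system of dimension $n$ with $m=r$, $d=1$ and entries in $\{0,1\}$ that satisfies {\rm(H)} with $\theta=2n/r-1$ and $\kappa=1$. Hence every rational $\theta\geq1$ occurs, and the bound $\theta\leq2\nu-1$ is attained for every $\nu$.
\item[$(iii)$] In Theorem \ref{thm-law}, one cannot take $\delta_0(T)=\delta_*(T)$ in general.
\end{enumerate}
\end{proposition}

\section{The proof of Theorem \ref{thm-gap}}\label{sec-4}

Both of our lower bounds come from truncating an unobservable solution.

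\begin{lemma}\label{lem-trunc}
\begin{enumerate}
\item[$(i)$] $\delta_*(T)$ is the supremum of $|y(0)|^2/E|y_1|^2$ over the nonzero unobservable data, with $\sup\emptyset=0$.
\item[$(ii)$] Let $(y,Y)$ be unobservable, with $|y(0)|^2>\delta E|y_1|^2$. Then there is $c>0$ such that $\cO_N(\delta,T)\geq c\|Y^{N-1}\|^{-2}$ for all large $N$, with $1/0=+\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ By \eqref{eq-wo}, the supremum is at most $\delta_*(T)$. Let $0<\delta<\delta_*(T)$. For each $j\geq1$, there is a datum with $|y(0)|=1$ and $j\|z\|^2+\delta E|y_1|^2<1$. A subsequence of these data converges weakly. The map $y_1\mapsto z$ is bounded, and $y_1\mapsto y(0)$ is bounded with finite rank. So the limit satisfies $z=0$, $|y(0)|=1$ and $\delta E|y_1|^2\leq1$. Thus the supremum is at least $\delta$.

$(ii)$ Let $(\widehat y,\widehat Y,\widehat z)$ be the solution with $\widehat y(0)=y(0)$ and $\widehat Y=\sum_{k<N}Y^k$. By \eqref{eq-yk}, $\widehat y^k=y^k$ for $k<N$, $\widehat y^k=0$ for $k>N$, and
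$$\widehat y^N(t)=\sum_i\int_0^te^{-(t-s)A^\top}Y_i^{N-1}(s)dw^i(s).$$
Hence $\widehat y(T)$ has chaos order at most $N$, and $\widehat z=B^\top\widehat y^N$. Therefore
$$\|\widehat z\|^2\leq c\|Y^{N-1}\|^2,\qquad E|\widehat y(T)|^2\leq E|y_1|^2+c\|Y^{N-1}\|^2.$$
Since $\|Y^{N-1}\|\to0$, the number $|\widehat y(0)|^2-\delta E|\widehat y(T)|^2$ stays above a positive constant for large $N$. Inserting $\widehat y(T)$ in \eqref{eq-wo} gives the claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm-gap}}]
By Lemma \ref{lem-trunc}$(i)$, there is an unobservable solution with $|y(0)|^2>\delta E|y_1|^2$. Take $V$ and $\Gamma$ from Lemma \ref{lem-friend}. The chaos components of the $Y_i$ are also $V$-valued. For $M\geq1$, let $r$ be the $V$-valued solution of
$$dr=F_\Gamma r\,dt+\sum_i(\Gamma_ir+Y_i^{M-1})dw^i,\qquad r(0)=0.$$
By \eqref{eq-yk}, the processes
$$\widetilde y:=\sum_{k<M}y^k+r,\qquad \widetilde Y_i:=\sum_{k<M}Y_i^k+\Gamma_ir$$
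form an unobservable solution with $\widetilde y(0)=y(0)$. We have $r^k=0$ for $k<M$, and $E|r(T)|^2\leq c\|Y^{M-1}\|^2\to0$ as $M\to\infty$. We can therefore fix $M$ such that $|\widetilde y(0)|^2>\delta E|\widetilde y(T)|^2$.

For $k>M$, we have $E|r^k(t)|^2\leq c\int_0^tE|r^{k-1}(s)|^2ds$, as in the proof of \eqref{eq-fact}. Hence $\|\widetilde Y^k\|^2\leq c^k/(k-M)!$ for $k\geq M$. Since $M$ is fixed, $\|\widetilde Y^{N-1}\|^2\leq c^N/N!$ for $N>M$, with a larger $c$. Lemma \ref{lem-trunc}$(ii)$ completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor-stab}}]
If $(i)$ holds, then $\cO_N(\delta,T)$ is bounded for some $T$ and $\delta<1$ by \cite[Theorem 3.9]{GYZ}, and $(ii)$ follows. If $(ii)$ holds, then Theorem \ref{thm-gap} gives $\delta_*(T)\leq\delta<1$, and $(i)$ follows from the same theorem of \cite{GYZ}.
\end{proof}

\section{The proofs of Theorems \ref{thm-law} and \ref{thm-pw}}\label{sec-5}

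Throughout this section, we assume (H) and use the objects of Lemma \ref{lem-modes}. We begin with a control estimate that has the right exponent $\theta$ but not the right constant.

\begin{lemma}\label{lem-crude}
Let $0<T_1<T$. There is $L\geq1$ such that the numbers $b_j:=L^{j+1}j^{\theta j}$ (with $0^0=1$) have the following property. Let $0\leq k\leq N$, and let $\xi=J_k\xi$ be $\mathcal F_{T_1}$-measurable. Then some control on $[T_1,T]$ steers $x(T_1)=\xi$ to a state with $J_0x(T)=\dots=J_Nx(T)=0$, and satisfies
$$E\int_{T_1}^T|u|^2dt\leq b_{N-k}E|\xi|^2.$$
\end{lemma}
\begin{proof}
Put $h:=T-T_1$ and $j:=N-k$. For $l\geq0$, let $s_l:=T-2^{-l}h$ and $\lambda_l:=(L_0(j+1)4^l)^\theta$. We take $L_0\geq1$ so large that $\lambda_l\geq\lambda_*$ and $\omega(\lambda_l)-1\geq\frac\kappa2\lambda_l^{1/\theta}$ for all $j$ and $l$. On $[s_l,s_{l+1})$, use the control $u=K_{\lambda_l}\sum_{r=k}^Nx^r$. The equations \eqref{eq-xk} give $x^r=0$ for $r<k$, and they determine $x^k,\dots,x^N$ successively.

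By It\^o's formula and \eqref{eq-primal}, the sum $\sum_{r=k}^N\lambda_l^{k-r}E\langle P_{\lambda_l}x^r,x^r\rangle$ decays on $[s_l,s_{l+1}]$ at the rate $\omega(\lambda_l)-1$ at least. Thus $f_l(t):=\sum_{r=k}^N\lambda_l^{k-r}E|x^r(t)|^2$ satisfies
$$f_l(t)\leq\lambda_l^q\exp\Big(-\frac\kappa2\lambda_l^{1/\theta}(t-s_l)\Big)f_l(s_l),\qquad t\in[s_l,s_{l+1}].$$
With $g_l:=\lambda_l^{j+2q}f_l(s_l)$, it follows that
$$E\int_{s_l}^{s_{l+1}}|u|^2dt\leq hg_l,\qquad \sum_{r\leq N}E|x^r(s_l)|^2\leq g_l.$$
Put $a:=L_0(j+1)2^l$. Since $f_{l+1}\leq f_l$ and $\lambda_l\leq a^{2\theta}$, we have
$$g_{l+1}\leq4^{\theta(j+2q)}a^{2\theta q}e^{-\kappa ha/4}g_l.$$
Here $j\leq a/L_0$ and $a\geq L_0$. Hence, if $L_0$ is large, the factor in front of $g_l$ is at most $1/2$ for all $j$ and $l$. The total energy is then at most $2hg_0=2h(L_0(j+1))^{\theta(j+2q)}E|\xi|^2$, which is at most $b_jE|\xi|^2$ for a suitable $L$. Finally, $x$ is continuous in mean square on $[T_1,T]$ and $g_l\to0$, so $x^r(T)=0$ for $r\leq N$.
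\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm-law}}]
We divide the proof into three steps.

{\bf Step 1: The upper bound.} Fix $T_1\in(0,T)$ and $\kappa'\in(0,\kappa)$, and take $L$ and $b_j$ from Lemma \ref{lem-crude}. Choose $\tau>0$ with $(\theta/(e\kappa'\tau))^\theta\geq L$. Then the function \eqref{eq-S} satisfies $b_je^{-S(j,0)}\leq L$ for $j\geq1$. Apply Lemma \ref{lem-switch} on $[0,T_1]$ with $\varsigma=-1$ and $M=M_0$. Define $\Sigma_k\geq0$ for all $k\geq0$ by \eqref{eq-cascade} with
$$k'=k,\qquad R_k=K_{\lambda(k,t)}^\top K_{\lambda(k,t)},\qquad\Sigma_k(0)=b_kI,\qquad\Sigma_{-1}=0.$$
Since $S$ is bounded below and $|R_k|\leq k^c$ for $k\geq M$, we have $m_N\leq N^c$. The lemma gives
\begin{equation}\label{eq-SigmaN}
|\Sigma_N(T_1)|\leq\exp\big(S(N,T_1)+c\log^2N\big),\qquad N\geq M.
\end{equation}

Let $x(0)=x_0\in\R^n$. On $[0,T_1]$, use the control $u=\sum_{k=0}^Nu^k$ with $u^k(t):=K_{\lambda(N-k,T_1-t)}x^k(t)$. By \eqref{eq-xk}, \eqref{eq-cascade} and It\^o's formula,
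$$\frac d{dt}\sum_{k=0}^NE\big\langle\Sigma_{N-k}(T_1-t)x^k(t),x^k(t)\big\rangle=-\sum_{k=0}^NE|u^k(t)|^2.$$
Indeed, the It\^o term of level $k+1$ cancels the term containing $\Sigma_{N-k-1}$ in $\dot\Sigma_{N-k}$. Hence
$$E\int_0^{T_1}|u|^2dt+\sum_{k=0}^Nb_{N-k}E|x^k(T_1)|^2=\langle\Sigma_N(T_1)x_0,x_0\rangle.$$
On $[T_1,T]$, use the sum of the $N+1$ controls that Lemma \ref{lem-crude} assigns to $x^0(T_1),\dots,x^N(T_1)$. By \eqref{eq-xk}, the higher components of $x(T_1)$ do not affect the levels $0,\dots,N$. We obtain
$$J_0x(T)=\dots=J_Nx(T)=0,\qquad\|u\|^2\leq(N+1)|\Sigma_N(T_1)||x_0|^2.$$

If $y_1$ has chaos order at most $N$, then \eqref{eq-duality} with $x_0=y(0)$ gives $|y(0)|^2\leq\|u\|\|z\|$. Thus $\cO_N(\delta,T)\leq\cO_N(0,T)\leq(N+1)|\Sigma_N(T_1)|$. By \eqref{eq-SigmaN},
$$\limsup_{N\to\infty}\frac{\cO_N(\delta,T)^{1/(\theta N)}}N\leq\frac\theta{e\kappa'T_1}.$$
Letting $\kappa'\uparrow\kappa$ and $T_1\uparrow T$ gives the upper bound in \eqref{eq-law}, for every $\delta\geq0$.

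{\bf Step 2: Unobservable solutions with fast chaos decay.} Fix a unit vector $\eta\in V$. Let $\bar y$ solve \eqref{eq-mode} with $\Gamma=\Gamma_{\lambda_*}$ and $\bar y(0)=\eta$, and put
\begin{equation}\label{eq-delta0}
\delta_0(T):=\big(E|\bar y(T)|^2\big)^{-1}\in(0,+\infty).
\end{equation}
Let $0\leq\delta<\delta_0(T)$, $\kappa'>\kappa$ and $\tau>0$, and let $S$ now be given by \eqref{eq-S} with these values. We claim that there is an unobservable solution with $|y(0)|^2>\delta E|y_1|^2$ and
\begin{equation}\label{eq-decay}
E|J_ky_1|^2+\|Y^k\|^2\leq\exp\big(-S(k,T)+c\log^2k\big)\quad\mbox{for all large }k.
\end{equation}

Apply Lemma \ref{lem-switch} on $[0,T]$ with $\varsigma=1$ and with $M\geq M_0$ to be chosen. Starting from $Y^{-1}=0$, $y^0(0)=\eta$ and $y^k(0)=0$ for $k\geq1$, define successively
$$dy^k=F_{\lambda(k,t)}y^kdt+\sum_iY_i^{k-1}dw^i,\qquad Y_i^k:=\Gamma_{\lambda(k,t),i}\,y^k.$$
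The coefficients are deterministic, so $y^k$ and $Y^k$ lie in the $k$-th chaos. All the $\Gamma_\lambda$ are friends of the same subspace $V$. Hence these processes are $V$-valued, and they satisfy \eqref{eq-yk} with $z^k=0$. For $k<M$, we have $y^k=\bar y^k$.

The operators $\Sigma_k:=E[y^k(y^k)^\top]$ on $V$ satisfy \eqref{eq-cascade} with $k'=k-1$ and $R_k=0$, and $\Sigma_k(0)=0$ for $k\geq1$. The function $S$ decreases in $t$. So Lemma \ref{lem-switch} and \eqref{eq-fact} give
\begin{equation}\label{eq-tail}
\sup_{t\leq T}E|y^k(t)|^2\leq\frac{c^M}{M!}\exp\big(S(M-1,0)-S(k,T)+c\log^2k\big),\qquad k\geq M,
\end{equation}
with $c$ independent of $M$. Also $\|Y^k\|^2\leq k^c\sup_{t\leq T}E|y^k(t)|^2$ for $k\geq M$. Therefore the series $y:=\sum_ky^k$ and $Y:=\sum_kY^k$ converge, and they form an unobservable solution. For each fixed $M$, this solution satisfies \eqref{eq-decay}.

It remains to choose $M$. We have $S(M-1,0)-S(M-1,T)=\theta(M-1)\log(1+T/\tau)$. For large $M$, we also have $\partial_kS(k,T)\geq1$ for $k\geq M-1$. So \eqref{eq-tail} yields
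$$\sum_{k\geq M}E|y^k(T)|^2\leq\frac{c^M}{M!}\sum_{k\geq M}e^{c\log^2k-k}\longrightarrow0\quad\mbox{as }M\to\infty.$$
Since $\sum_{k<M}E|y^k(T)|^2\leq1/\delta_0(T)$, we get $\delta E|y_1|^2<1=|y(0)|^2$ for large $M$. This proves the claim.

{\bf Step 3: The lower bound.} Apply Lemma \ref{lem-trunc}$(ii)$ to the solution of Step 2. By \eqref{eq-decay} and $S(N-1,T)=S(N,T)+O(\log N)$,
$$\liminf_{N\to\infty}\frac{\cO_N(\delta,T)^{1/(\theta N)}}N\geq\frac\theta{e\kappa'(T+\tau)}.$$
The number $\delta_0(T)$ does not depend on $\kappa'$ or $\tau$. Letting $\kappa'\downarrow\kappa$ and $\tau\downarrow0$ completes the proof of \eqref{eq-law}. The equivalent form follows from Stirling's formula.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm-pw}}]
By \eqref{eq-decay}, the datum built in Step 2 above has type at most $\kappa'(T+\tau)$, and $y(0)=\eta\neq0$. This proves $(ii)$.

For $(i)$, let $0\leq t<T-\sigma(y_1)/\kappa$, and choose $\sigma(y_1)<\sigma'<\sigma<\kappa(T-t)$. Then $E|J_ky_1|^2\leq c(e\sigma'/(\theta k))^{\theta k}$ for all $k\geq1$. We use the inequality $(ea/s)^s\leq e^a$ with $a=\sigma\lambda^{1/\theta}$ and $s=\theta k$. It shows that, for $\lambda\geq\lambda_*$, the datum $\widetilde y_1:=\sum_k\lambda^{k/2}J_ky_1$ satisfies
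$$E|\widetilde y_1|^2\leq ce^{\sigma\lambda^{1/\theta}}\sum_{k\geq0}(\sigma'/\sigma)^{\theta k}\leq ce^{\sigma\lambda^{1/\theta}},$$
with $c$ independent of $\lambda$.

Let $(\widetilde y,\widetilde Y,\widetilde z)$ solve the BSDE of the $\lambda$-system with terminal datum $\widetilde y_1$. By \eqref{eq-yk}, the pair
$$\Big(\sum_k\lambda^{-k/2}\widetilde y^k,\ \sum_k\lambda^{-(k+1)/2}\widetilde Y^k\Big)$$
solves \eqref{eq-bsde} with terminal datum $y_1$. By uniqueness, it equals $(y,Y)$. Hence $\widetilde z^k=\lambda^{k/2}z^k=0$ for all $k$, and $E|y(t)|^2\leq E|\widetilde y(t)|^2$.

Now run the forward $\lambda$-system from $x(t)=\widetilde y(t)$ with the feedback $K_\lambda$. By Lemma \ref{lem-modes}$(i)$, $E|x(T)|^2\leq\lambda^qe^{-(\omega(\lambda)-1)(T-t)}E|\widetilde y(t)|^2$. By \eqref{eq-duality}, $E|\widetilde y(t)|^2=E\langle x(T),\widetilde y_1\rangle$. The Cauchy--Schwarz inequality gives
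$$E|y(t)|^2\leq E|\widetilde y(t)|^2\leq c\lambda^q\exp\big(\sigma\lambda^{1/\theta}-(\omega(\lambda)-1)(T-t)\big).$$
By \eqref{eq-theta}, the right side tends to $0$ as $\lambda\to\infty$. Thus $y(t)=0$. If $\sigma(y_1)=0$, then $y_1=0$ follows by letting $t\uparrow T$.
\end{proof}

\section{The proof of Proposition \ref{prop-ex}}\label{sec-6}

\begin{proof}[{\bf Proof of Proposition \ref{prop-ex}}]
{\bf Step 1: The proofs of $(i)$ and $(iii)$.} For $a\in\R$ and $\beta>0$, consider the scalar system
$$dx=(ax+u)dt+\beta u\,dw.$$
Its observation is $z=y+\beta Y$, so the unobservable solutions are those of $dy=-ay\,dt-\beta^{-1}y\,dw$. Hence (H) holds. By Lemma \ref{lem-trunc}$(i)$ and \eqref{eq-delta0}, $\delta_*(T)=\delta_0(T)=e^{(2a-\beta^{-2})T}$. Moreover,
$$\omega(\lambda)=\sup_{K\in\R}\big(-2a-2K-\beta^2K^2/\lambda\big)=\beta^{-2}\lambda-2a,$$
so that $\theta=1$ and $\kappa=\beta^{-2}$. Theorem \ref{thm-law} gives
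\begin{equation}\label{eq-scalar}
\cO_N(\delta,T)=N!\,(\beta^2/T)^Ne^{o(N)}\quad\mbox{for }0\leq\delta<e^{(2a-\beta^{-2})T}.
\end{equation}
Every control satisfies $\frac d{dt}Ex^2\geq(2a-\beta^{-2})Ex^2$. Taking $\beta^2<\varepsilon T$ and $a=\beta^{-2}$ proves $(i)$.

For $(iii)$, take the direct sum of the systems with $(a,\beta)=(0,1)$ and $(a,\beta)=(2,1/2)$. It satisfies (H), and $\delta_*(T)=1$. Its constant $\cO_N(\delta,T)$ is the larger of the two scalar constants. By \eqref{eq-scalar}, it equals $N!\,T^{-N}e^{o(N)}$ for $\delta<e^{-T}$, and $N!\,(4T)^{-N}e^{o(N)}$ for $e^{-T}<\delta<1$. So \eqref{eq-law} cannot hold on all of $[0,\delta_*(T))$.

{\bf Step 2: The proof of $(ii)$.} Let $(A_p,B_p)$ be the chain $\dot x_1=x_2,\dots,\dot x_p=u$. For $\rho>0$, put
$$W_p:=\int_0^\infty e^{-\rho t}e^{-tA_p}B_pB_p^\top e^{-tA_p^\top}dt>0,\qquad Q_p:=W_p^{-1}.$$
Then $A_pW_p+W_pA_p^\top+\rho W_p=B_pB_p^\top$, and therefore
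\begin{equation}\label{eq-square}
2\langle Q_px,A_px+B_pu\rangle+\rho\langle Q_px,x\rangle+u^2=(u+B_p^\top Q_px)^2.
\end{equation}
The number $1/(Q_p)_{11}=\min\{\langle W_p\xi,\xi\rangle:\xi_1=1\}$ is the minimum of $\int_0^\infty e^{-\rho t}f(t)^2dt$ over the polynomials $f$ with leading term $(-t)^{p-1}/(p-1)!$. The Laguerre polynomials are orthonormal for the weight $e^{-t}$, and the one of degree $p-1$ has this leading term. After scaling, we get $(Q_p)_{11}=\rho^{2p-1}$.

Write $n=n_1+\dots+n_r$ with $n_j\geq1$. With indices taken modulo $r$, consider
$$dx^{(j)}=\big(A_{n_j}x^{(j)}+B_{n_j}u_j\big)dt+e_1u_{j-1}\,dw,\qquad j=1,\dots,r,$$
where $e_1$ is the first basis vector of $\R^{n_j}$. Given $\lambda>0$, let $\rho:=\lambda^{r/(2n-r)}$. Then $\prod_j(\lambda^{-1}\rho^{2n_j-1})=1$, so there are $\alpha_j>0$ with $\alpha_{j-1}=\lambda^{-1}\rho^{2n_j-1}\alpha_j$ for all $j$. Let $P$ be block diagonal with blocks $\alpha_jQ_{n_j}$. By \eqref{eq-square},
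$$2\langle Px,Ax+Bu\rangle+\lambda^{-1}\langle PD_1u,D_1u\rangle+\rho\langle Px,x\rangle=\sum_{j=1}^r\alpha_j\big(u_j+B_{n_j}^\top Q_{n_j}x^{(j)}\big)^2.$$
The feedback that annihilates the right side shows that $\omega(\lambda)\geq\rho$. On the other hand, $e^{\rho t}E\langle Px,x\rangle$ is nondecreasing along every trajectory of the $\lambda$-system, so $\omega(\lambda)\leq\rho$. Thus $\omega(\lambda)=\lambda^{r/(2n-r)}$.

The Kalman condition is clear. Since $\omega$ is finite, Lemma \ref{lem-dual} gives a nonzero subspace with a friend, and \eqref{eq-mode} gives a nonzero unobservable datum. So (H) holds, with $\theta=2n/r-1$ and $\kappa=1$. For $r=1$, we have $\nu=n$ and $\theta=2\nu-1$.
\end{proof}

\section{Appendix: Proof of Lemma \ref{lem-switch}}\label{sec-7}

All constants in this section are independent of $M$.

\begin{proof}[{\bf Proof of Lemma \ref{lem-switch}}]
{\bf Step 1: The choice of $\lambda(k,t)$.} Put $v(k,t):=\theta k/(t+\tau)$. Treating $k$ as a real variable, we have
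$$\partial_kS=\theta\log(v/\kappa'),\qquad\partial_tS=-v.$$
Fix $\gamma>0$ such that both numbers $(1+\gamma)^{\pm1}\sqrt{\kappa\kappa'}$ lie strictly between $\kappa$ and $\kappa'$. Fix a partition $0=t_0<\dots<t_p=T$ of mesh at most $\gamma\tau$. Let $k_0:=M$ and $k_{a+1}:=\lceil(1+\gamma)k_a\rceil$. On the cell
$$\mathcal Q_{a,l}:=[k_a,k_{a+1}-1]\times[t_l,t_{l+1}],$$
the ratio $v/v(k_a,t_l)$ lies between $(1+\gamma)^{-1}$ and $1+\gamma$. On this cell, we let $\lambda(k,t)$ take the constant value
$$\lambda:=\big(v(k_a,t_l)/\sqrt{\kappa\kappa'}\big)^\theta.$$
(The choice at the times $t_l$ is irrelevant.) For $k<M$, we put $\lambda(k,t):=\lambda_*$. This gives $(i)$.

The values of $\lambda$ on the cells tend to infinity uniformly as $M\to\infty$. By \eqref{eq-theta} and the choice of $\gamma$, there is $M_0$ such that, for $M\geq M_0$ and on every cell, $\lambda\geq\lambda_*$ and
$$\omega(\lambda)+1\leq v\leq\kappa'\lambda^{1/\theta}\ \ \mbox{if }\varsigma=1,\qquad \kappa'\lambda^{1/\theta}\leq v\leq\omega(\lambda)-1\ \ \mbox{if }\varsigma=-1.$$
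Put $\rho:=\varsigma\omega(\lambda)+1$ and $\phi(k,t):=\lambda^{-\varsigma k}e^{\rho t}$. In both cases, we have on the cell
\begin{equation}\label{eq-mono}
\partial_k\log(\Phi\phi)=\varsigma\theta\log\frac v{\kappa'\lambda^{1/\theta}}\leq0,\qquad\partial_t\log(\Phi\phi)=\rho-\varsigma v\leq0.
\end{equation}

{\bf Step 2: The estimate on one cell.} Fix $(k,t)\in\mathcal Q_{a,l}$ with $k$ an integer. In this step, $j$ is an integer in $[k_a,k]$ and $s\in[t_l,t]$. Put $\widetilde R_j:=R_j$ for $j>k_a$. Let $\widetilde R_{k_a}$ be $R_{k_a}$ plus the term of \eqref{eq-cascade} that contains $\Sigma_{k_a-1}$. Let $\mu$ be the supremum of $\Phi(j,t_l)|\Sigma_j(t_l)|$ and $\Phi(j,s)|\widetilde R_j(s)|$ over these $j$ and $s$, and put $\beta:=\mu/(\Phi\phi)(k,t)$. By \eqref{eq-mono} and $H_\lambda\geq I$,
$$\Sigma_j(t_l)\leq\beta\phi(j,t_l)H_\lambda,\qquad\widetilde R_j(s)\leq\beta\phi(j,s)H_\lambda.$$
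Consider $U_j(s):=\beta(1+s)\phi(j,s)H_\lambda-\Sigma_j(s)$. We have $U_j(t_l)\geq0$. Since $\phi(j-1,s)=\lambda^\varsigma\phi(j,s)$, \eqref{eq-common} and \eqref{eq-cascade} give
$$\dot U_j\geq F_\lambda U_j+U_jF_\lambda^\top+\mathbf 1_{\{j>k_a\}}\sum_iG_{\lambda,i}U_{j-1}G_{\lambda,i}^\top.$$
By variation of constants and induction on $j$, $U_j\geq0$ on $[t_l,t]$. Taking $j=k$ and $s=t$, we obtain
\begin{equation}\label{eq-cell}
\Phi(k,t)|\Sigma_k(t)|\leq(1+T)\lambda^q\mu.
\end{equation}

{\bf Step 3: Completion of the proof.} Fix $N\geq M$. For $k_a\leq N$, let $\mu_{a,l}$ be the supremum of $\Phi(k,t)|\Sigma_k(t)|$ over the points of $\mathcal Q_{a,l}$ with integer $k\leq N$. Put $\mu_{-1,l}=\mu_{a,-1}:=m_N$.

All values of $\lambda$ at levels up to $N$ are at most $N^c$. Moreover, $|\partial_kS|\leq c\log N$ for $2\leq k\leq N$, so that $\Phi(k_a,s)\leq N^c\Phi(k_a-1,s)$. Hence
$$\Phi(k_a,s)|\widetilde R_{k_a}(s)|\leq m_N+N^c\mu_{a-1,l},\qquad s\in[t_l,t_{l+1}].$$
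The values at time $t_l$ are controlled by $\mu_{a,l-1}$. Therefore \eqref{eq-cell} gives
$$\mu_{a,l}\leq N^c\max\{\mu_{a-1,l},\ \mu_{a,l-1},\ m_N\}.$$
By induction on $a+l$, $\mu_{a,l}\leq N^{c(a+l+1)}m_N$. Since $l<p$ and $a\leq\log N/\log(1+\gamma)$, this is at most $e^{c\log^2N}m_N$ with a larger $c$. This proves $(ii)$.
\end{proof}

\end{document}
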